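\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand*{\E}{\mathrm{E}}
\newcommand*{\mle}{\hat{\alpha}_{MLE}}

\begin{document}

\title{A short proof of the bias formula for the maximum likelihood estimator in the $\alpha$-Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent
The $\alpha$-Brownian bridge is a Gaussian diffusion that is drawn towards 0 at a rate governed by $\alpha$. G\"orgens and Thulin found the exact expectation of the maximum likelihood estimator of $\alpha$, and the limit of its bias as $\alpha\to\infty$. A short, self-contained proof of both results is given. The function in the denominators of their formula is a straight line in $\alpha$, and two points on this line are known because the likelihood integrates to one. The expectation is also shown to be strictly increasing, so that it can be inverted as their bias-correction requires.
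\\[1.5mm] {\bf Keywords:} $\alpha$-Brownian bridge, bias, likelihood ratio, linear interpolation.
\end{abstract}

\maketitle

\section{Introduction}

Given a standard Brownian motion $W$ and a real number $\alpha$, the $\alpha$-Brownian bridge is the centered Gaussian process
\begin{equation}\label{E:bridge}
X_t=\int_0^t\Big(\frac{1-t}{1-s}\Big)^\alpha dW_s,\qquad 0\le t<1.
\end{equation}
It solves the equation
\[
dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0.
\]
Suppose that one path is observed on $[0,T]$, where $0<T<1$. \citet{GT14} expressed the expectation of the maximum likelihood estimator (MLE) of $\alpha$ in terms of two explicit integrals, and used this to correct its bias. The purpose of this paper is to give a simpler proof of their formula.

The process goes back to the model for arbitrage in futures markets of \citet{BS90}, and its probabilistic properties were studied by \citet{Man04} and \citet{BP10}. The corresponding bias problem for Ornstein--Uhlenbeck processes and nearly unstable autoregressions was treated by \citet[Chapter 17]{LS01}, \citet{Phi12}, \citet{Han14} and \citet{HK25}. A standard approach there is to write the bias as the derivative of a negative moment, which is then computed from a Laplace transform.

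The proof of \citet{GT14} has two stages. The first is a joint Laplace transform due to \citet{BP11}, who obtained it for a larger class of diffusions by a change of measure, a variance computation and an algebraic reduction to hyperbolic functions. In the second stage the transform is differentiated, inserted into a formula for moments of ratios \citep{Wil41,Cre81} and simplified by a square root substitution. The limit of the bias then takes three integrations by parts, after small terms have been dropped from the integrands.

We keep two ideas from this work. One is the change of measure, known as Novikov's method \citep[Lemma 17.3]{LS01}, and the other is to write a reciprocal as an integral. In place of the computations we use the symmetry between the parameters $1/2+u$ and $1/2-u$. Their likelihood ratio depends only on $X_T$, as was noted in a testing problem by \citet[Section 2.3]{Gor14}. Our observation is that these two parameters supply two values of a function which must be affine because $X_T$ is normal. The formula can then be read off from the line through two points, without computing a variance, differentiating a transform or changing variables.

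In Section \ref{bias} we state the formula and the limit of the bias, and explain the argument. In Section \ref{correction} we show that the bias-correction is uniquely defined. The scope of the method is discussed in Section \ref{discussion}, and the proofs are collected in an appendix.

\begin{remark}
\citet{GT14} assume that $\alpha\ge0$. On $[0,T]$ the process \eqref{E:bridge} makes sense for every real $\alpha$, and we allow all such values. As in their paper, the MLE is the maximizer of the likelihood over the whole real line.
\end{remark}

\section{The bias of the MLE}\label{bias}

Throughout the paper we write
\[
\theta=\alpha-\frac12,\qquad L=-\ln(1-T),\qquad Y=\frac{X_T}{\sqrt{1-T}},\qquad I=\int_0^T\frac{X_s^2}{(1-s)^2}\,ds.
\]
By \eqref{E:bridge}, $Y$ is a non-degenerate centered normal variable for every $\alpha$. Since the paths are continuous, $I>0$ almost surely. As we recall in the appendix, the law of the observed path has the density
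\begin{equation}\label{E:lik}
p_\theta=\exp\Big(\frac{\theta(L-Y^2)-\theta^2I}{2}\Big)
\end{equation}
with respect to its law for $\alpha=1/2$. Maximizing over $\theta$ gives
\begin{equation}\label{E:mle}
\mle=\frac12+\frac{L-Y^2}{2I}.
\end{equation}

For $u\ne0$, let $D_u$ be the straight line through the points $(-u,e^{-uL})$ and $(u,e^{uL})$, that is,
\[
D_u(\theta)=\cosh(uL)+\theta\,\frac{\sinh(uL)}{u}.
\]
With $\E_\alpha$ denoting expectation when the parameter is $\alpha$, the main result reads as follows.

\begin{prop}[\citealp{GT14}]\label{prop1}
For every real $\alpha$ and $0<T<1$ the MLE is integrable, and
\begin{equation}\label{E:main}
\E_\alpha[\mle]=\frac12-\frac{e^{\theta L/2}}{2}\int_{-\theta}^\infty\frac{\sinh(uL)}{D_u(\theta)^{3/2}}\,du+\frac{Le^{\theta L/2}}{2}\int_{-\theta}^\infty\frac{u}{D_u(\theta)^{1/2}}\,du,
\end{equation}
where both integrals converge absolutely.
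\end{prop}

This is formula (2) of \citet{GT14} term by term, since $-\theta=(1-2\alpha)/2$ and
\begin{gather*}
e^{\theta L/2}=(1-T)^{\frac{1-2\alpha}{4}},\qquad -2\sinh(uL)=(1-T)^u-(1-T)^{-u},\\
2D_u(\theta)=\Big(1+\frac{1-2\alpha}{2u}\Big)(1-T)^u+\Big(1-\frac{1-2\alpha}{2u}\Big)(1-T)^{-u}.
\end{gather*}
Both integrands are odd in $u$, so the lower limit $-\theta$ can be replaced by $|\theta|$.

To see why a line appears, replace $\theta^2$ in \eqref{E:lik} by $u^2$. Integrating the result against $u\,du$ over $[-\theta,\infty)$ gives $p_\theta/I$, which takes care of the denominator in \eqref{E:mle}. For fixed $u$, the parameter $\theta$ enters the random part only as the coefficient of $Y^2$. The total mass of the modified density is therefore $e^{\theta L/2}$ divided by the square root of an affine function of $\theta$. At $\theta=\pm u$ nothing has been modified, so the mass is one. Hence the affine function is $D_u$. The details are in the appendix, where we also deduce the next result by dominated convergence.

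\begin{prop}[\citealp{GT14}]\label{prop2}
For $0<T<1$,
\[
\lim_{\alpha\to\infty}\big(\E_\alpha[\mle]-\alpha\big)=\frac2L=-\frac{2}{\ln(1-T)}.
\]
\end{prop}

\section{The bias-corrected estimator}\label{correction}

Put $m(\alpha)=\E_\alpha[\mle]$. The corrected estimator of \citet{GT14} is found by solving $m(\alpha)=\mle$ numerically. The following complement, which is not needed for the results above, justifies this inversion.

\begin{prop}\label{prop3}
For $0<T<1$ the function $m$ is continuous and strictly increasing.
\end{prop}

By Proposition \ref{prop2}, $m(\alpha)\to\infty$ as $\alpha\to\infty$. The equation thus has exactly one solution $\alpha\ge0$ when $\mle\ge m(0)$, and none otherwise.

\section{Discussion}\label{discussion}

We have used only two facts about the model to obtain \eqref{E:main}: the densities have the form \eqref{E:lik}, and $Y$ is centered and normal under each of them. The same proof therefore applies to the Ornstein--Uhlenbeck process $dZ_t=dW_t-\theta Z_t\,dt$, $Z_0=0$, observed on $[0,L]$. There $Y=Z_L$ and $I=\int_0^LZ_s^2\,ds$, and the MLE of $\theta$ has the expectation \eqref{E:main} without the initial term $1/2$.

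The argument does rely on the process starting at 0. Otherwise $Y$ has a non-zero mean, and the Gaussian integrals contain an additional exponential factor. We also note that Proposition \ref{prop3} does not bound the bias that remains after the correction. For this we refer to the simulations of \citet{GT14}.

\section*{Appendix}

We begin with the standard derivation of \eqref{E:lik}; compare \citet[Section 2.1]{Gor14}. It uses Girsanov's theorem in the following form \citep[Theorem 7.7]{LS01}. If $b$ is continuous on $[0,T]\times\mathbb{R}$ and $dX_t=b(t,X_t)\,dt+dW_t$ on $[0,T]$ with $X_0=0$, then the law of $X$ is equivalent to Wiener measure, with density $\exp\big(\int_0^Tb(s,X_s)\,dX_s-\frac12\int_0^Tb(s,X_s)^2\,ds\big)$. In our case $b(t,x)=-\alpha x/(1-t)$, and It\^o's formula for $X_t^2/(1-t)$ gives
\[
Y^2=2\int_0^T\frac{X_s}{1-s}\,dX_s+L+I.
\]
The density is therefore $\exp\big(\frac12\alpha(L-Y^2)+\frac12\alpha(1-\alpha)I\big)$. Since $\alpha(1-\alpha)=1/4-\theta^2$, dividing by its value at $\alpha=1/2$ yields \eqref{E:lik}.

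From now on $\E$ without a subscript means $\E_{1/2}$, so that $\E_\alpha[F]=\E[Fp_\theta]$ and $\E[p_\theta]=1$. We set
\[
w_u(\theta)=\exp\Big(-\frac{\theta Y^2+u^2I}{2}\Big).
\]
The first identity below is a form of the Laplace transform of \citet{BP11}. Interpolation gives it together with the second.

\begin{prop}\label{P:line}
If $u\ne0$ and $\theta\ge-|u|$, then $D_u(\theta)>0$ and
\[
\E[w_u(\theta)]=D_u(\theta)^{-1/2},\qquad \E[Y^2w_u(\theta)]=\frac{\sinh(uL)}{u}\,D_u(\theta)^{-3/2}.
\]
\end{prop}

\begin{proof}
All expressions are even in $u$, so we fix $u>0$. By \eqref{E:lik},
\[
w_u(\theta)=e^{uL/2}\,e^{-cY^2/2}\,p_{-u},\qquad\text{where } c=\theta+u\ge0.
\]
Under the law with density $p_{-u}$, the variable $Y$ is centered and normal with some variance $\sigma^2$. Under this law $e^{-cY^2/2}$ and $Y^2e^{-cY^2/2}$ thus have the means $(1+c\sigma^2)^{-1/2}$ and $\sigma^2(1+c\sigma^2)^{-3/2}$. Hence
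\[
\E[w_u(\theta)]=\ell(\theta)^{-1/2},\qquad \E[Y^2w_u(\theta)]=\ell'\,\ell(\theta)^{-3/2},
\]
where $\ell(\theta)=e^{-uL}\big(1+(\theta+u)\sigma^2\big)>0$ is affine in $\theta$ and $\ell'$ is its slope. Now $w_u(\pm u)=e^{\mp uL/2}p_{\pm u}$ has expectation $e^{\mp uL/2}$, so $\ell(\pm u)=e^{\pm uL}$. It follows that $\ell=D_u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
For either sign of $\theta$ we have $\int_{-\theta}^\infty ue^{-u^2I/2}\,du=e^{-\theta^2I/2}/I$. Thus, by \eqref{E:lik} and \eqref{E:mle},
\begin{equation}\label{E:path}
\Big(\mle-\frac12\Big)p_\theta=\frac{e^{\theta L/2}}{2}\int_{-\theta}^\infty u\,(L-Y^2)\,w_u(\theta)\,du.
\end{equation}
On the range of integration $\theta\ge-u\ge-|u|$, so Proposition \ref{P:line} applies. Taking expectations under the integral sign gives \eqref{E:main}.

To justify this step, note that $u\mapsto D_u(\theta)$ is positive and continuous on $[-\theta,\infty)$. (If this interval contains 0, then $\theta\ge0$ and the limit at $u=0$ is $1+\theta L>0$.) Moreover, $D_u(\theta)\ge\frac12\cosh(uL)$ for $u>2|\theta|$. By Proposition \ref{P:line}, the function $|u|\,\E[(L+Y^2)w_u(\theta)]$ is therefore locally bounded and is $O(ue^{-uL/2})$ as $u\to\infty$. So Fubini's theorem applies to \eqref{E:path}, and it also gives the integrability of $\mle$ and the absolute convergence of both integrals.
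\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $\theta>0$, so that the integrals in \eqref{E:main} can be taken over $u=\theta+x$ with $x\ge0$. Since the line $D_u$ passes through $(u,e^{uL})$, we have $\sinh(uL)=e^{uL}h$ and $D_u(\theta)=e^{uL}r$, where
\[
h=\frac{1-e^{-2uL}}{2}\in\big(0,\tfrac12\big),\qquad r=1-\frac{xh}{u}\in\big(\tfrac12,1\big].
\]
Subtracting $\alpha=\frac12+\frac12\int_0^\infty L\theta e^{-xL/2}\,dx$ from \eqref{E:main} and using $u/\sqrt r-\theta=x+xh/(r+\sqrt r)$, we get
\[
\E_\alpha[\mle]-\alpha=\frac12\int_0^\infty e^{-xL/2}\Big(Lx+\frac{Lxh}{r+\sqrt r}-\frac{h}{r^{3/2}}\Big)dx.
\]
The expression in parentheses is at most $2Lx+2$ in absolute value. For fixed $x$ we have $h\to1/2$ and $r\to1$ as $\theta\to\infty$. By dominated convergence the bias tends to
\[
\frac12\int_0^\infty e^{-xL/2}\Big(\frac{5Lx}{4}-\frac12\Big)dx=\frac12\Big(\frac5L-\frac1L\Big)=\frac2L.\qedhere
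\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
Let $a<b$ and put $V=\mle-(1+a+b)/2$. By \eqref{E:lik} and \eqref{E:mle}, $\ln(p_b/p_a)=(b-a)IV$, so $V$ and $p_b-p_a$ have the same sign. The two densities differ with positive probability, because by \eqref{E:bridge} the variance of $X_T$ is strictly decreasing in $\alpha$. Since both have mean one,
\[
m\big(b+\tfrac12\big)-m\big(a+\tfrac12\big)=\E[V(p_b-p_a)]>0.
\]
For continuity, take $|\theta|$ as the lower limit in \eqref{E:main} and let $|\theta|\le K$. Then $D_u(\theta)\ge D_u(-u)=e^{-uL}$ for $u>|\theta|$, and $D_u(\theta)\ge\frac12\cosh(uL)$ for $u>2K$. These bounds do not depend on $\theta$, so dominated convergence applies.
\end{proof}

\end{document}
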